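\documentclass[12pt,paper=a4]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode,pdfborder={0 0 0}]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bS}{\overline{S}}
\newcommand{\qM}{\langle M\rangle}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of $\mathbf{M_1}$/$\mathbf{J_1}$ stability for the
proceeds of a large investor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Becherer, Bilarev and Frentrup proved that, in a market with transient price
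impact and a quasi-left continuous fundamental price, the proceeds of a large
investor depend continuously, in probability, on her predictable c\`adl\`ag
strategy. This holds for the uniform and $J_1$ topologies and, when prices are
non-negative, for the $M_1$ topology. We give a short proof of their full
theorem, which treats the three topologies together and works directly from the
definition of their metrics. The idea is to write the proceeds as a random
function of position and time. Although this function may jump with the
fundamental price, it is continuous at every point of the completed graph of the
strategy.

\medskip\noindent
MSC2020 subject classifications: 60G17, 60H05, 60H20, 91G80
\end{abstract}

\section{Introduction}

Addition is not continuous in Skorokhod's $J_1$ and $M_1$ topologies
\cite{Sko56}. When a process is given as a sum of terms that jump at the same
times, convergence of each term therefore does not imply convergence of the
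process. This difficulty arises in models of illiquid markets, where the orders
of a large investor move the price and her proceeds are a non-linear functional
of her strategy. The $M_1$ topology is of particular interest there, because it
regards a block trade as close to a rapid succession of small trades.

For a general model of transient price impact, Becherer, Bilarev and Frentrup
\cite[Thm.~3.7]{BBF19} showed that the proceeds are continuous in the strategy
for the uniform, $J_1$ and $M_1$ topologies, in probability. Their proof, the
only one we are aware of, goes term by term. It first obtains Skorokhod
convergence of the market impact by extending theorems of Pang, Talreja and Whitt
\cite{PTW07} and of Pang and Whitt \cite{PW10}. The latter rests on a long
construction of parametric representations with regular time components. The
proof then passes to joint convergence of price and impact in a two-dimensional
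Skorokhod space, and establishes convergence of each summand of the proceeds.
Finally it adds the summands by means of two lemmas on cancelling jumps, one for
$J_1$ based on matching jump times and one for $M_1$ based on oscillation
functions \cite[Lemmas~A.2, A.3]{BBF19}.

General stability theories do not directly replace this argument. Results on
Marcus equations \cite{KPP95,CF19} require drivers that are semimartingales or
have finite $p$-variation, and a c\`adl\`ag strategy need have neither property.
The $J_1$ and $M_1$ theory of It\^o integrals in \cite{SW23} concerns just one
of the summands.

We give a proof in which the proceeds are kept in one piece. Let
$\Phi(\theta,t)$ be what the investor earns if she follows her strategy $\Theta$
up to time $t$ and then moves to the position $\theta$ by one block trade. Her
actual proceeds are $\Phi(\Theta_t,t)$. Two facts about $\Phi$ suffice.
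\begin{enumerate}
\item It is continuous at every point of the completed graph of $\Theta$, and it
is monotone in $\theta$ if prices are non-negative. So it turns parametrizations
of the strategy into parametrizations of the proceeds.
\item It depends on the strategy only through the initial position and through
integrals and a sum to which dominated convergence applies. So if strategies
converge in any of the three topologies, their functions $\Phi$ converge
\emph{uniformly} on bounded sets, in probability.
\end{enumerate}
The theorem then follows from the definition of the metrics. The results of
\cite{PTW07,PW10}, the two-dimensional Skorokhod space, both cancellation lemmas
and the convergence criteria behind them are no longer needed. In fact, the
continuity theorem of \cite{PW10} becomes a short corollary. Several regularity
and boundedness assumptions of \cite{BBF19} also go unused, see
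Remark~\ref{rem:assumptions}.

A number of ingredients are taken from earlier work. The cancellation of price
jumps, dominated convergence for the integral terms, and the transport of
parametric representations by a monotone function (applied there to one summand)
all occur in the proof in \cite{BBF19}. Up to initial cash, $\Phi(0,t)$ is the
liquidation value of \cite[Sect.~4]{BBF19}, which goes back to the real wealth of
Bank and Baum \cite{BB04}. The continuous process ``impact minus position''
appears in \cite[Sect.~4]{BBF19}, and its analogue is the hidden deviation of
\cite{AKU22}. Gronwall's inequality is also the tool of \cite{PTW07,PW10}, and
combining it with convergence at continuity points is a familiar device, see
e.g.\ \cite[Lemma~A.4]{Hir26}. For a much more general framework that contains
both $J_1$ and $M_1$, see \cite{CKM24,BFS26}. Our contribution is to apply the
transport argument to the whole proceeds process, by observing that continuity
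along the completed graph is both available and sufficient.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:continuity} proves
an elementary mapping result for c\`adl\`ag paths and deduces the main
Theorem~\ref{thm:main}. A standard estimate for stochastic integrals is proved in
the appendix.

\section{The price impact model and its proceeds}\label{sec:model}

Fix $T\in(0,\infty)$ and a filtered probability space satisfying the usual
conditions, with trivial initial $\sigma$-field. We write $\norm{\cdot}$ for the
supremum norm, and $\RR^2$ carries the maximum norm. The fundamental price solves
\begin{equation}\label{eq:S}
 \mathrm{d}\bS_t=\bS_{t-}\bigl(\xi_t\diff\qM_t+\mathrm{d}M_t\bigr),
 \qquad \bS_0>0 .
\end{equation}
Here $\xi$ is bounded and predictable, and $M$ is a quasi-left continuous,
locally square-integrable martingale with $\Delta M>-1$. Thus $\qM$ is continuous
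\cite[Thm.~I.4.2]{JS03}. Almost every path of the stochastic exponential $\bS$
stays in a compact subset of $(0,\infty)$ on $[0,T]$ and satisfies
$\sum_{u\le T}(\Delta\bS_u)^2<\infty$.

A \emph{strategy} is a predictable c\`adl\`ag process $(\Theta_t)_{t\in[0,T]}$.
The jump times of such a process are exhausted by a sequence of predictable
stopping times \cite[Prop.~I.2.24]{JS03}. Quasi-left continuity means that $M$
a.s.\ does not jump at such a time. Hence, almost surely,
\begin{equation}\label{eq:nocommon}
 \Delta\Theta_t\,\Delta\bS_t=0\qquad\text{for all }t\in(0,T].
\end{equation}
For the initial position $\Theta_{0-}$ we allow either of two conventions: it is
a given number common to all strategies, or there is no trade at time zero and
$\Theta_{0-}:=\Theta_0$.

Let $h:\RR\to\RR$ be Lipschitz with constant $\ell$, and fix $Y_{0-}\in\RR$. The
\emph{market impact} $Y$ of a strategy solves
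$\mathrm{d}Y_t=-h(Y_t)\diff\qM_t+\mathrm{d}\Theta_t$. Equivalently,
\begin{equation}\label{eq:Z}
 Y=\Theta+Z,\qquad
 Z_t=Y_{0-}-\Theta_{0-}-\int_0^t h(\Theta_u+Z_u)\diff\qM_u .
\end{equation}
Pathwise Picard iteration gives a unique solution $Z$, which is adapted and
continuous.

The price faced by the investor is $g(\bS_t,Y_t)$, where
$g:(0,\infty)\times\RR\to\RR$ is such that $g$, $g_x$ and $g_{xx}$ are jointly
continuous. For a constant $c$ put $G(x,y):=\int_c^y g(x,z)\diff z$ and
\begin{align*}
 b(x,y)&:=\tfrac12x^2G_{xx}(x,y)-g(x,y)h(y),\\
 R(x,x',y)&:=G(x',y)-G(x,y)-G_x(x,y)(x'-x).
\end{align*}
The \emph{proceeds} of $\Theta$, as defined in \cite[eq.~(3.9)]{BBF19}, are
\begin{equation}\label{eq:L}
 L_t(\Theta):=I_t-G(\bS_t,Y_t),
\end{equation}
where\footnote{If $M$ has jumps, It\^o's formula produces the $G_{xx}$ term with
integrator $[M]^c$ in place of $\qM$. We keep the formula as printed in
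\cite{BBF19}. The proof covers both versions, since for this term it uses only
that the integrator is adapted, continuous and non-decreasing.}
\begin{equation}\label{eq:I}
\begin{split}
 I_t:={}&G(\bS_0,Y_{0-})+\int_0^tG_x(\bS_{u-},Y_{u-})\diff\bS_u\\
 &+\int_0^tb(\bS_u,Y_u)\diff\qM_u+\sum_{0<u\le t}R(\bS_{u-},\bS_u,Y_u).
\end{split}
\end{equation}
The sum converges absolutely, because Taylor's formula gives
\begin{equation}\label{eq:taylor}
 \abs{R(x,x',y)}\le C\,(x'-x)^2
\end{equation}
on each compact subset of $(0,\infty)^2\times\RR$, with $C$ depending on that set.

\section{Continuity of the proceeds via completed graphs}\label{sec:continuity}

\subsection{Parametrizations and the three topologies}

Let $D$ be the space of real c\`adl\`ag paths on $[0,T]$. A jump at $T$ is
allowed. The \emph{completed graph} $\Gamma(x)$ of $x\in D$ consists of the point
$(x(0),0)$ and all points $(\theta,t)$ with $t\in(0,T]$ and $\theta$ in the closed
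interval between $x(t-)$ and $x(t)$. It is a compact set. It is ordered by time
and, for fixed $t$, in the direction from $x(t-)$ to $x(t)$. For
$\rho\in\{U,J_1,M_1\}$, define the set $\Pi_\rho(x)$ of \emph{parametrizations}
of $x$ by
\begin{align*}
 \Pi_U(x)&:=\{(x,\mathrm{id})\},\\
 \Pi_{J_1}(x)&:=\{(x\circ\lambda,\lambda)\mid
   \lambda\text{ is an increasing homeomorphism of }[0,T]\},\\
 \Pi_{M_1}(x)&:=\{(u,r):[0,1]\to\Gamma(x)\mid
   (u,r)\text{ is continuous, non-decreasing and onto}\}.
\end{align*}
The usual uniform, $J_1$ and $M_1$ metrics \cite[Sect.~3.3]{Whi02} are then all
given by
\begin{equation}\label{eq:metric}
 d_\rho(x,y)=\inf\bigl\{\norm{p-q}\bigm| p\in\Pi_\rho(x),\ q\in\Pi_\rho(y)\bigr\}.
\end{equation}
(For $J_1$, composing with the inverse of one of the two time changes gives the
more familiar formula.) In each case, a parametrization of $x$ takes its values
in $\Gamma(x)$ and visits every point $(x(t),t)$. This implies the following
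well-known fact.

\begin{lemma}\label{lem:pointwise}
If $d_\rho(x_n,x)\to0$, then $\sup_n\norm{x_n}<\infty$ and $x_n(t)\to x(t)$ at
every continuity point $t$ of $x$, including $t=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:metric}, each point $(x_n(t),t)$ lies within distance
$d_\rho(x_n,x)$ of the compact set $\Gamma(x)$. This gives the bound, and shows
that all cluster points of $(x_n(t),t)$ belong to $\Gamma(x)$. If $x$ is
continuous at $t$, the only point of $\Gamma(x)$ at time $t$ is $(x(t),t)$.
\end{proof}

In the next statement, continuity at a point refers to the function on all of
$\RR\times[0,T]$, not merely to its restriction to the graph.

\begin{proposition}\label{prop:map}
For $n\ge0$, let $x_n\in D$ and let $\Phi_n:\RR\times[0,T]\to\RR$ be continuous
at every point of $\Gamma(x_n)$. If $\rho=M_1$, assume also that each
$\Phi_n(\cdot,t)$ is monotone. Suppose that $d_\rho(x_n,x_0)\to0$ and that
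$\Phi_n\to\Phi_0$ uniformly on bounded sets. Then the paths
$z_n(t):=\Phi_n(x_n(t),t)$ belong to $D$, and $d_\rho(z_n,z_0)\to0$.
\end{proposition}

\begin{proof}
Continuity at the points $(x_n(t),t)$ and $(x_n(t-),t)$ shows that $z_n$ is
c\`adl\`ag, with $z_n(t-)=\Phi_n(x_n(t-),t)$. We claim that
\begin{equation}\label{eq:transport}
 (u,r)\in\Pi_\rho(x_n)\quad\Longrightarrow\quad
 \bigl(\Phi_n(u,r),r\bigr)\in\Pi_\rho(z_n).
\end{equation}
For $U$ and $J_1$ this is the definition of $z_n$. For $M_1$, note that as
$\theta$ runs from $x_n(t-)$ to $x_n(t)$, the value $\Phi_n(\theta,t)$ runs
continuously and monotonically from $z_n(t-)$ to $z_n(t)$. So
$(\theta,t)\mapsto(\Phi_n(\theta,t),t)$ is a continuous non-decreasing map of
$\Gamma(x_n)$ onto $\Gamma(z_n)$, which proves \eqref{eq:transport}.

Choose $p_n\in\Pi_\rho(x_n)$ and $q_n\in\Pi_\rho(x_0)$ with
$\norm{p_n-q_n}\to0$. By \eqref{eq:metric} and \eqref{eq:transport},
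\[
 d_\rho(z_n,z_0)\le\norm{p_n-q_n}+\norm{\Phi_n(p_n)-\Phi_0(p_n)}
 +\norm{\Phi_0(p_n)-\Phi_0(q_n)} .
\]
The second term tends to zero because the $p_n$ are uniformly bounded. If the
third did not, there would be $\varepsilon>0$ and parameters $s_n$ with
$\abs{\Phi_0(p_n(s_n))-\Phi_0(q_n(s_n))}\ge\varepsilon$ along a subsequence.
Along a further subsequence, $q_n(s_n)$ and $p_n(s_n)$ would converge to the same
point of the compact set $\Gamma(x_0)$, contradicting continuity of $\Phi_0$ at
that point.
\end{proof}

\subsection{The stability theorem}

The following statement contains \cite[Thm.~3.7]{BBF19}.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model} and let $\rho\in\{U,J_1,M_1\}$. If
$\rho=M_1$, assume $g\ge0$. Let $\Theta^n$ and $\Theta$ be predictable c\`adl\`ag
processes with $d_\rho(\Theta^n,\Theta)\to0$ in probability. Then
\[
 d_\rho\bigl(L(\Theta^n),L(\Theta)\bigr)\to0\qquad\text{in probability,}
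\]
and hence almost surely along a subsequence.
\end{theorem}

\begin{proof}
A sequence converges in probability if and only if each of its subsequences has a
further subsequence converging a.s.\ to the same limit. So we may assume that
$d_\rho(\Theta^n,\Theta)\to0$ a.s., and it suffices to prove a.s.\ convergence of
the proceeds along a subsequence. Define
\begin{equation}\label{eq:Phi}
 \Phi(\theta,t):=I_t-G(\bS_t,\theta+Z_t),\qquad\text{so that}\qquad
 L_t(\Theta)=\Phi(\Theta_t,t).
\end{equation}
Let $Y^n$, $Z^n$, $I^n$ and $\Phi^n$ be the corresponding objects for $\Theta^n$.
If $g\ge0$, then $\Phi$ and $\Phi^n$ are non-increasing in $\theta$. We check the
two remaining hypotheses of Proposition~\ref{prop:map}, working outside a null
set.

\medskip\noindent
\emph{Step 1: $\Phi$ is continuous at every point $(\theta,t)\in\Gamma(\Theta)$.}
Put $y:=\theta+Z_t$ and let $(\theta',t')\to(\theta,t)$. Recall that $G$ and $Z$
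are continuous, while $I$ and $\bS$ are c\`adl\`ag. So $\Phi(\theta',t')$ tends to
$I_t-G(\bS_t,y)$ along $t'\ge t$, and to $I_{t-}-G(\bS_{t-},y)$ along $t'<t$. We
must therefore show, for $t>0$, that
\begin{equation}\label{eq:jump}
 \Delta I_t=G(\bS_t,y)-G(\bS_{t-},y).
\end{equation}
By \eqref{eq:I},
\[
 \Delta I_t=G_x(\bS_{t-},Y_{t-})\,\Delta\bS_t+R(\bS_{t-},\bS_t,Y_t).
\]
If $\Delta\bS_t=0$, both sides of \eqref{eq:jump} vanish. Otherwise
$\Delta\Theta_t=0$ by \eqref{eq:nocommon}. Then $(\theta,t)\in\Gamma(\Theta)$
forces $\theta=\Theta_t$, so $y=Y_t=Y_{t-}$, and \eqref{eq:jump} is the definition
of $R$. The same argument shows that $\Phi^n$ is continuous at every point of
$\Gamma(\Theta^n)$.

\medskip\noindent
\emph{Step 2: along a subsequence, $\Phi^n\to\Phi$ uniformly on bounded sets.}
We first argue path by path. By Lemma~\ref{lem:pointwise}, the $\Theta^n$ are
uniformly bounded and $\Theta^n_u\to\Theta_u$ for all $u$ outside the countable
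set $N\subset(0,T]$ of jump times of $\Theta$. This set is
$\mathrm{d}\qM$-null because $\qM$ is continuous, and it contains no jump time of
$\bS$ by \eqref{eq:nocommon}. Under either convention for the initial position,
\eqref{eq:Z} gives
\[
 \abs{Z^n_t-Z_t}\le a_n+\ell\int_0^t\abs{Z^n_u-Z_u}\diff\qM_u ,
\]
where $a_n:=\abs{\Theta^n_0-\Theta_0}+\ell\int_0^T\abs{\Theta^n_u-\Theta_u}\diff\qM_u$.
Gronwall's inequality and dominated convergence yield
\begin{equation}\label{eq:gronwall}
 \norm{Z^n-Z}\le a_n\,e^{\ell\qM_T}\to0 .
\end{equation}
Hence the $Y^n=\Theta^n+Z^n$ are uniformly bounded as well, and $Y^n_u\to Y_u$
for $u\notin N$. By dominated convergence again,
\begin{gather*}
 \int_0^T\abs{G_x(\bS_u,Y^n_u)-G_x(\bS_u,Y_u)}^2\diff\qM_u\to0,\\
 \int_0^T\abs{b(\bS_u,Y^n_u)-b(\bS_u,Y_u)}\diff\qM_u\to0,\\
 \sum_{0<u\le T}\abs{R(\bS_{u-},\bS_u,Y^n_u)-R(\bS_{u-},\bS_u,Y_u)}\to0 .
\end{gather*}
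Here the integrands are bounded by a constant depending on the path, and the
summands are bounded by $2C(\Delta\bS_u)^2$ in view of \eqref{eq:taylor}. The
first integral is unchanged when $\bS$, $Y^n$ and $Y$ are replaced by their left
limits. So the stochastic integrals in \eqref{eq:I} converge uniformly in
probability, by the standard Lemma~\ref{lem:integral}. The other two limits give
uniform convergence of the remaining terms of \eqref{eq:I}. Thus
$\norm{I^n-I}\to0$ in probability, and a.s.\ along a subsequence. Together with
\eqref{eq:gronwall} and uniform continuity of $G$ on compact sets, this proves
Step~2.

\medskip
For almost every path, Proposition~\ref{prop:map} now applies along this
subsequence. By \eqref{eq:Phi} it gives $d_\rho(L(\Theta^n),L(\Theta))\to0$.
\end{proof}

\begin{remark}[Assumptions]\label{rem:assumptions}
The following assumptions of \cite{BBF19} were not used: a common random bound on
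the $\Theta^n$, a Lipschitz density for $\qM$, square integrability of the
martingale part of $\bS$, the sign condition on $h$, monotonicity of $g$,
differentiability of $g$ in $y$, and the Lipschitz condition on $g_{xx}$.
Predictability entered only through \eqref{eq:nocommon}, so the theorem also holds
for adapted c\`adl\`ag processes having no jump in common with $\bS$, cf.\
\cite[Rem.~3.8]{BBF19}. Since the subsequence criterion depends only on the
topology, the particular choice of the metric $d_\rho$ is immaterial.
\end{remark}

\begin{remark}[Meaning of $\Phi$]
By \eqref{eq:L} and \eqref{eq:Phi},
\[
 \Phi(\theta,t)=L_t(\Theta)-\int_0^{\theta-\Theta_t}g(\bS_t,Y_t+z)\diff z .
\]
These are the proceeds up to time $t$ plus those of a block trade of size
$\theta-\Theta_t$, see \cite[eq.~(2.5)]{BBF19}. A jump of the fundamental price
changes the cost of that trade, so $\Phi$ is in general discontinuous. For
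$g(x,y)=x$, for instance, $\Phi(\theta,\cdot)$ jumps by
$-(\theta-\Theta_t)\Delta\bS_t$ at time $t$. Step~1 expresses that, on the
completed graph, the block trade has size zero whenever the fundamental price
jumps.
\end{remark}

Skorokhod convergence of the market impact was not needed above, but it follows by
the same method. For $A_t=t$, the next result is the continuity in $x$ proved in
\cite[Thm.~4.1]{PTW07} for $U$ and $J_1$, and in \cite[Thm.~1.1]{PW10} for $M_1$.

\begin{corollary}
Let $h:\RR\to\RR$ be Lipschitz and let $A:[0,T]\to\RR$ be continuous and
non-decreasing. The map sending $x\in D$ to the solution $y\in D$ of
$y(t)=x(t)+\int_0^th(y(u))\diff A_u$ is continuous on $(D,d_\rho)$ for each
$\rho\in\{U,J_1,M_1\}$.
\end{corollary}

\begin{proof}
Let $d_\rho(x_n,x_0)\to0$ and let $y_n$ be the corresponding solutions. The paths
$y_n-x_n$ are continuous, and they converge uniformly to $y_0-x_0$ by the argument
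for \eqref{eq:gronwall}, with $A$ in place of $\qM$. Apply
Proposition~\ref{prop:map} to $\Phi_n(\theta,t):=\theta+y_n(t)-x_n(t)$.
\end{proof}

\appendix
\section{Appendix}

For completeness we prove the textbook fact about stochastic integrals that was
used in Step~2.

\begin{lemma}\label{lem:integral}
Let $H^n$ be locally bounded predictable processes such that
$\int_0^T(H^n_u)^2\diff\qM_u\to0$ in probability. Then
$\norm{\int_0^\cdot H^n_u\diff\bS_u}\to0$ in probability.
\end{lemma}

\begin{proof}
Put $K^n:=H^n\bS_-$ and $V^n_t:=\int_0^t(K^n_u)^2\diff\qM_u$. Since
$\norm{\bS}<\infty$ a.s., we have $V^n_T\to0$ in probability. By \eqref{eq:S},
\[
 \int_0^\cdot H^n_u\diff\bS_u=\int_0^\cdot K^n_u\xi_u\diff\qM_u
 +\int_0^\cdot K^n_u\diff M_u .
\]
By the Cauchy--Schwarz inequality, the first term is bounded by
$\norm{\xi}(\qM_TV^n_T)^{1/2}$. For the second, let $\varepsilon,\eta>0$ and stop
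when the continuous process $V^n$ reaches $\eta$. It\^o's isometry and Doob's
inequality give
\[
 \PP\Bigl[\Bigl\lVert\int_0^\cdot K^n_u\diff M_u\Bigr\rVert\ge\varepsilon\Bigr]
 \le\frac{\eta}{\varepsilon^2}+\PP[V^n_T\ge\eta].
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\end{document}
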